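# Tight Bounds for Best Group Identification with Partially Specified Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

In best group identification, $N$ groups of $K$ arms with $D$-dimensional rewards are compared through the coordinatewise maxima of their arm means. Shahverdikondori, Badri and Kiyavash studied the Pareto order and known linear weights, and asked what happens when the weights are only partially specified. We study how far their sample complexity bounds can be improved when the weights lie in a known set $W$.

If $W$ is a divergence ball, or is given by an interval for each weight, we prove that the minimax complexity is
$$\Theta\big(NK\epsilon^{-2}(\omega(W)^2+\log(N/\delta))\big),$$
where $\omega(W)$ is the largest Gaussian width of $W$ over all correlation matrices. This also yields the exact minimax rates of the two original problems.

We then construct a polytope of nearly uniform weights for which no such improvement is possible. It has bounded width, yet it costs an additional $\Theta(NK\epsilon^{-2}\log\min\{K,D\})$ samples, a cost that disappears when the polytope is enlarged to a box. For the same polytope, the factor $D^2$ in the known gap-dependent bound is optimal up to a logarithm.

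## 1 Introduction

In pure exploration for multi-armed bandits, a learner samples arms sequentially until it can answer a question about their means with error probability at most $\delta$. With vector-valued rewards, the answer depends on how the objectives are traded off. The learner may know a weight for each objective, or know nothing and return the Pareto set. In applications it usually has partial knowledge.

We study this situation in the *best group identification* model of [SBK25]. The arms are divided into groups, and the *efficiency vector* of a group lists its best mean in each dimension. That paper proves two upper bounds.

- For *group Pareto set identification* (GPSI), the Triple Elimination algorithm uses $O(NK\epsilon^{-2}\log(NKD/(\delta\epsilon)))$ samples in the worst case.
- For *linear best group identification* (LBGI), where the weights are known, the EECB algorithm uses
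$$O\Big(D^2\sum_{i,j}\Delta_{i,j}^{-2}\log\frac{NKD}{\delta\Delta_{i,j}}\Big)\tag{1}$$
samples, where $\Delta_{i,j}$ is the gap of arm $(i,j)$.

The accompanying lower bounds have $\log(1/\delta)$ in place of these logarithms, and no factor of $D$. Partially specified weights are left there as an open direction. We show that whether the extra factors are needed depends on what is known about the weights.

As an example, suppose a retailer must choose one bundle of products for $D$ customer segments. Each segment buys its favourite product in the bundle, so the revenue is a weighted sum of maxima. The weights are the market shares of the segments, which are known only up to confidence intervals. The retailer wants to discard each bundle that some other bundle beats for all plausible shares. Related work is discussed in Appendix A.

### 1.1 Contributions

- We prove a minimax lower bound for a class of *regular* weight sets, which contains all $f$-divergence balls and all interval specifications. The bound depends on the weight set only through its worst-case Gaussian width.

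- We match it up to a universal constant with the Multilevel Shortlisting algorithm, under arbitrary dependence between reward dimensions. Consequently, GPSI costs $\Theta(NK\epsilon^{-2}\log(ND/\delta))$ samples, and LBGI with accuracy $\epsilon$ costs $\Theta(NK\epsilon^{-2}\log(1/\delta))$.

- We construct a polytope of nearly uniform weights whose complexity is $\Theta(NK\epsilon^{-2}\log(N\min\{K,D\}/\delta))$. It is harder than a box that contains it and than any point it contains. The effect is caused by grouping and is absent when $K=1$.

- We show that (1) extends to all sets of nearly uniform weights, and that for our polytope it is tight up to the logarithm.

**Paper Outline.** Section 2 defines the problem. Sections 3 and 4 treat regular and nearly uniform weight sets, respectively. The related work and the proofs are in the Appendix.

## 2 Problem Setup

There are $N\ge2$ groups with $K$ arms each. A pull of arm $(i,j)$ returns an independent random vector with mean $\mu_{i,j}\in[0,1]^D$. As in [SBK25], each coordinate is $1$-sub-Gaussian, and the coordinates may depend on each other in any way. Superscripts index dimensions, and a scalar added to a vector is added to each coordinate. The efficiency vector $R_i$ of group $i$ has entries $R_i^d=\max_j\mu_{i,j}^d$.

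A *weight vector* is a probability vector on $[D]$. The learner is given a nonempty compact set $W$ of weight vectors, and we write $h_W(x)=\max_{w\in W}w^\top x$. Group $i'$ beats group $i$ for all weights in $W$ exactly when $h_W(R_i-R_{i'})<0$.

**Definition 2.1 (Undominated Groups).** For $\epsilon\ge0$, let
$$\mathcal G^*_\epsilon=\{i\in[N]:\ h_W(R_i-R_{i'})\ge-\epsilon\text{ for all }i'\in[N]\}.$$
An algorithm is *$(\epsilon,\delta)$-PAC for $W$* if, in every environment, the probability that it stops with an output $\hat{\mathcal G}$ violating $\mathcal G^*_0\subseteq\hat{\mathcal G}\subseteq\mathcal G^*_\epsilon$ is at most $\delta$.

When $W$ is the whole simplex, this is the GPSI problem. When $W$ is a single point, groups are ordered as in LBGI.

Let $\tau$ be the number of pulls. The *minimax sample complexity* $T(W)$ is the infimum, over $(\epsilon,\delta)$-PAC algorithms, of the supremum of $\mathbb E[\tau]$ over environments.

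**Definition 2.2 (Worst-Case Width).** Let
$$\omega(W)=\sup_\Sigma\ \mathbb E_{\xi\sim\mathcal N(0,\Sigma)}[h_W(\xi)],$$
where $\Sigma$ ranges over positive semidefinite matrices with unit diagonal.

Throughout, $0<\epsilon\le1$ and $0<\delta\le1/10$. Logarithms are natural, and $[y]^+=\max\{y,0\}$. The letters $c,C$ denote positive universal constants that may change from line to line.

## 3 Identification with Regular Weight Sets

We first define regular sets. We then give an algorithm with its upper bound, followed by the matching lower bound.

**Definition 3.1 (Regular Weight Set).** Let $q$ be a weight vector with positive entries. A compact set $W_0$ of weight vectors is *centered at $q$* if $\Pi w\in W_0$ whenever $w\in W_0$ and $\Pi$ is a column-stochastic matrix with $\Pi q=q$. A set $W$ is *regular* if $W=a+\rho W_0$, where $W_0$ is centered, $\rho\in[0,1]$, $a\ge0$ and $\sum_da^d=1-\rho$.

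By the data processing inequality, every $f$-divergence ball around $q$ is centered at $q$. Table 1 lists examples, which are verified in Appendix B.4.

| Weight set $W$ | $1+\omega(W)^2$, up to constants |
|---|---|
| A single point | $1$ |
| The whole simplex | $1+\log D$ |
| $\lVert w-q\rVert_1\le2r$, with $r\le1$ | $1+r^2\log D$ |
| $\mathrm{KL}(w,\text{uniform})\le r$ | $1+\min\{r,\log D\}$ |
| $a^d\le w^d\le b^d$ for all $d$ | $1+\rho^2\log\sum_d\min\{(b^d-a^d)/\rho,\,1\}$ |

*Table 1: Regular weight sets. In the last row, $0\le a^d<b^d$ and $\rho=1-\sum_da^d>0$.*

Fix a set $W_0$ centered at $q$. For $u\in[\min_dq^d,1]$, put
$$v_u^d=\min\{q^d/u,1\},\qquad S(u)=\sum_dv_u^d.$$
The function $S$ decreases continuously from $D$ to $1$. Define the *tail mean* of $x\in\mathbb R^D$ by
$$\varphi_u(x)=\max\{z^\top x:\ z\text{ a weight vector},\ z\le q/u\}=\min_{t\in\mathbb R}\Big\{t+\sum_dv_u^d[x^d-t]^+\Big\}.\tag{2}$$
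The second equality is linear programming duality. Lemma B.1 assigns to each $w\in W_0$ a finitely supported probability measure $\nu_w$ such that
$$h_{W_0}(x)=\sup_{w\in W_0}\int\varphi_u(x)\,\nu_w(du).\tag{3}$$

### 3.1 Failure of Naive Approaches

Suppose each arm is pulled $n$ times and $R_i^d$ is estimated by the largest empirical mean. If the arms are Gaussian and tied, the bias is of order $\sqrt{\log K/n}$. If one arm leads clearly, there is almost no bias. Averaging over dimensions does not remove this difference, so the approach pays a factor $\log K$ even with known weights.

A best arm routine removes the $\log K$ in a single dimension. Running one in every dimension, however, multiplies the cost by $D$.

### 3.2 Multilevel Shortlisting Algorithm

The algorithm starts from the naive estimates $\hat R_i^d=\max_j\hat\mu_{i,j}^d$, based on $n$ pulls of each arm, and measures their bias on randomly chosen dimensions. It uses levels $k=0,1,\dots$ with parameters $m_k=2^{4^k}$.

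**Shortlisting.** A *level-$k$ estimate* of $R_i^d$ is computed as follows. If $K\le m_k^9$, return $\hat R_i^d$. Otherwise:

1. Take the $\lceil K/m_k^9\rceil$ arms of group $i$ with the largest values $\hat\mu_{i,j}^d$. Repeat some of them to reach the next power of two.
2. Run a knockout tournament among them in dimension $d$. A match in round $r\ge1$ pulls both arms $\lceil(3/2)^rn\rceil$ times, and the larger average advances.
3. Pull the winner $n$ more times and return its average in dimension $d$.

Steps 2 and 3 always use fresh pulls. Higher levels are slightly less accurate and far cheaper.

**Dimension Sampling.** Let $u_k$ be the smallest $u$ with $S(u)\le m_k$. Dimensions are drawn from the distribution
$$p=\sum_{k\ge0}2^{-k-1}\,v_{u_k}/S(u_k).$$

**Algorithm 1: Multilevel Shortlisting, for a centered set $W_0$**

1. **Input.** Integers $n$ and $k_0$. Let $k(u)$ be the least $k\ge k_0$ with $S(u)\le m_k$.
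2. Pull every arm $n$ times and form $\hat\mu$ and $\hat R$.
3. For each level $l\ge k_0$ with $m_l^9<K$ and each $r\in[m_l^8]$, draw $d_{l,r}\sim p$ independently. For each group $i$, compute a level-$l$ estimate $Y_{i,l,r}$ and a level-$(l+1)$ estimate $Y'_{i,l,r}$ of $R_i^{d_{l,r}}$.
4. For each pair $i\ne i'$, put $X_{l,r}=Y_{i,l,r}-Y_{i',l,r}$ and $X'_{l,r}=Y'_{i,l,r}-Y'_{i',l,r}$. With $l$ ranging over the levels of Step 3, define
$$\hat F_k(u,t)=\sum_dv_u^d[\hat R_i^d-\hat R_{i'}^d-t]^++\sum_{l\ge k}\frac1{m_l^8}\sum_r\frac{v_u^{d_{l,r}}}{p^{d_{l,r}}}\Big([X_{l,r}-t]^+-[X'_{l,r}-t]^+\Big),$$
$$\hat\varphi_u=\inf_t\{t+\hat F_{k(u)}(u,t)\},\qquad\hat h_{i,i'}=\sup_{w\in W_0}\int\hat\varphi_u\,\nu_w(du).$$
5. **Output.** The set $\{i:\hat h_{i,i'}\ge-\epsilon/2\text{ for all }i'\ne i\}$.

For a regular set, $h_W(x)=a^\top x+\rho h_{W_0}(x)$. If $\rho<1$, we run Steps 1–4 once for $W_0$ and once for the single point $a/(1-\rho)$, restricted to its support. We combine the two estimates with coefficients $\rho$ and $1-\rho$ before Step 5.

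**Theorem 3.2 (Correctness and Upper Bound for Algorithm 1).** *There are universal constants $C_0,C_0'$ with the following property. Let $W$ be regular, let $k_0$ be the least level with $m_{k_0}\ge C_0N^2/\delta$, and let $n=\lceil C_0'\epsilon^{-2}(\omega(W)^2+\log(N/\delta))\rceil$. Then Algorithm 1 is $(\epsilon,\delta)$-PAC for $W$, and its number of pulls never exceeds*
$$C\,\frac{NK}{\epsilon^2}\Big(\omega(W)^2+\log\frac N\delta\Big).$$

### 3.3 Lower Bound

No algorithm improves on Theorem 3.2 by more than a constant factor.

**Theorem 3.3 (Lower Bound for Regular Sets).**

*(a) For every $W$ and every $\epsilon\le1/2$, we have $T(W)\ge cNK\epsilon^{-2}\log(N/\delta)$.*

*(b) For every regular $W$ and every $\epsilon\le1/(2\sqrt{\log(eD)})$,*
$$T(W)\ge c\,\frac{NK}{\epsilon^2}\Big(\omega(W)^2+\log\frac N\delta\Big).$$

*Both bounds hold already for Gaussian rewards.*

In $(\epsilon,\delta)$-PAC LBGI, the weight vector $w$ is known, and the learner must return one group whose value $w^\top R_i$ is within $\epsilon$ of the largest.

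**Corollary 3.4 (Minimax Rates of GPSI and LBGI).** *Let $\epsilon\le1/(4\sqrt{\log(eD)})$. The minimax sample complexity of GPSI is $\Theta(NK\epsilon^{-2}\log(ND/\delta))$. For every $w$, that of $(\epsilon,\delta)$-PAC LBGI is $\Theta(NK\epsilon^{-2}\log(1/\delta))$.*

Thus $K$ and $\epsilon$ can be removed from the logarithm in the worst-case bound for Triple Elimination, while $N$ and $D$ cannot.

## 4 Identification with Nearly Uniform Weights

We now let $W$ be an arbitrary nonempty compact subset of the box
$$B=\Big\{w\text{ a weight vector}:\ \frac1{2D}\le w^d\le\frac3{2D}\text{ for all }d\Big\}.$$
The box is regular and $\omega(B)\le1/2$, so $T(B)=\Theta(NK\epsilon^{-2}\log(N/\delta))$ for $\epsilon\le1/2$. The same holds for each single point of $B$. We show that intermediate sets can be harder than both.

We also consider the direct extension of exact LBGI. An algorithm, which knows only $W$, is *$\delta$-correct for $W$* if the following holds for every $w\in W$ and every environment with a unique best group under $w$: the probability that it stops and returns another group is at most $\delta$. An environment is *separated* if one group $i^*$ is the unique best for all $w\in W$.

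In a separated environment, we use the gaps of [SBK25]. For $i\ne i^*$, let $\Delta_i(w)=w^\top(R_{i^*}-R_i)$. Let $\Delta_{i,j}(w)$ be the infimum of the numbers $\alpha>0$ such that adding $\alpha$ to $\mu_{i,j}$ makes group $i$ the best under $w$. For the best group, let
$$\Delta_{i^*}(w)=\min_{i\ne i^*}\Delta_i(w),\qquad\Delta_{i^*,j}(w)=\max\Big\{\Delta_{i^*}(w),\ \min_d(R_{i^*}^d-\mu_{i^*,j}^d)\Big\}.$$
Finally, put $\Delta_{i,j}=\inf_{w\in W}\Delta_{i,j}(w)$.

### 4.1 Upper Bounds

The first bound below uses shortlisting at a single level. The second uses the elimination scheme of [SBK25] with a modified group test.

**Theorem 4.1 (Upper Bounds for Nearly Uniform Weights).** *Let $W\subseteq B$.*

*(a) $T(W)\le CNK\epsilon^{-2}\log(N\min\{K,D\}/\delta)$.*

*(b) Some algorithm is $\delta$-correct for $W$ and, in every separated environment, satisfies the bound (1) with probability at least $1-\delta$.*

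### 4.2 Lower Bound

One polytope attains both bounds. Its vertices are perturbations of the uniform vector by the words of a binary code.

**Theorem 4.2 (A Hard Polytope of Weights).** *For every $D$ above a universal constant, there is a polytope $W_D\subseteq B$ with the following properties.*

*(a) For all $N$, $K$ and $\epsilon\le1/200$,*
$$T(W_D)\ge c\,\frac{NK}{\epsilon^2}\log\frac{N\min\{K,D\}}\delta.$$

*(b) Let $N=K=D$. For every algorithm that is $\delta$-correct for $W_D$, there is a separated Gaussian environment, with all gaps at least $1/(50D)$, in which*
$$\mathbb P\Big(\tau>c\,D^2\sum_{i,j}\Delta_{i,j}^{-2}\Big)\ge\frac25.$$

By part (a), the complexity is not monotone in $W$, and the regularity assumption in Theorem 3.2 cannot be dropped. By part (b), at constant $\delta$ the bound (1) for $W_D$ can be improved by at most a factor $O(\log D)$.

**Remark 4.3.** The environments of part (b) require $\Omega(D^4)$ pulls, but $O(D^3\log(D/\delta))$ pulls suffice with high probability once any $w\in W_D$ is revealed. In these environments, one arm leads by a constant in each group and dimension. So $O(\log(D/\delta))$ pulls per arm certify all leaders; if they do not, the learner can switch to EECB. Drawing $d\sim w$ and pulling the leader in dimension $d$ then gives an unbiased $O(1)$-sub-Gaussian sample of $w^\top R_i$. Successive elimination over the $D$ groups completes the task. Uncertainty about the weights therefore costs a factor $\Omega(D/\log D)$ here at constant $\delta$.

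## 5 Conclusion

We determined the minimax sample complexity of best group identification for all regular weight sets, including the two settings of [SBK25]. For these sets, the cost of uncertain weights is the squared worst-case Gaussian width. For irregular sets, both the logarithm of $\min\{K,D\}$ and the factor $D^2$ can be necessary, even when each weight is known up to a constant factor.

The results concern rates, and our constants are too large for direct practical use. It remains open to characterize $T(W)$ for every convex $W$. Theorem 4.2 shows that no quantity monotone in $W$ can do so.

# Appendix

Appendix A discusses related work. Appendices B and C prove the results of Sections 3 and 4.

## A Discussion on Related Work

**Pure Exploration with Partial Preferences.** The closest work is [SBK25], from which we take the model, the gaps and the open question. Dominance over a set of weights is a classical notion in decision analysis [Web87].

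For ungrouped arms, Pareto set identification was introduced in [ACOD16] and extended to ordering cones in [AT23]. The worst-case bounds of [AT23] assume that the Euclidean norm of the noise is sub-Gaussian. They involve an ordering complexity that equals $1$ for all cones containing the positive orthant, so they do not distinguish between the weight sets considered here. The algorithms of [DSB25, XCWQ26] are optimal as $\delta\to0$, a limit in which the additive terms we determine are of lower order. The few-for-many problem [XLJ+26] also involves coordinatewise maxima over sets of arms, and its finite-time analysis uses a union bound over arms and objectives.

**Lower Bounds at Moderate Confidence.** A factor $\log D$ is known to be necessary when a good arm must be returned for each of $D$ tasks [ZMS20]. In Theorem 4.2(a), by contrast, the answer is one bit per group, and every weight is $O(1/D)$. Polynomial gaps between change-of-measure bounds and the true complexity were found for combinatorial and general identification problems in [CGL+17]. Theorem 4.2(b) is a gap of this kind.

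**Techniques.** Shortlisting combines median elimination [EMM06], its aggressive variant [HKS20], and noisy tournaments [FRPU94]. The telescoping sum in Algorithm 1 is multilevel Monte Carlo [Gil08], which was applied to expected maxima in [GG19]. Our levels differ in shortlist size rather than sample size, and they all share one round of vector observations. Formula (2) is from [RU00], and (3) is a finite version of the representation in [Kus01].

Theorem 3.3(b) uses the second moment method for signal detection [IS03]. Codes with large dual distance are a standard source of lower bounds in property testing [BHR05]. We adapt them to observations that carry information about all $D$ coordinates at once.

## B Proofs of Section 3

### B.1 Structure of Regular Sets

Let $W=a+\rho W_0$, with $W_0$ centered at $q$. For $w\in W_0$ and $s\ge0$, put $A_s=\{d:w^d/q^d>s\}$. Then $\int_0^\infty q(A_s)\,ds=1$. Let $\nu_w$ be the image of the measure $q(A_s)\,ds$ under the map $s\mapsto q(A_s)$.

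**Lemma B.1.** *Identity (3) holds.*

*Proof.* We have $w^d=\int_0^\infty q^d\,\mathbb 1\{d\in A_s\}\,ds$. The distribution $q$ conditioned on a nonempty $A_s$ is feasible in (2) for $u=q(A_s)$. Hence $w^\top x\le\int\varphi_u(x)\,\nu_w(du)$.

For the converse, fix $w$ and $x$. Divide $[0,1]$ into intervals of lengths $q^d$ in two ways: in decreasing order of $w^d/q^d$, and in decreasing order of $x^d$. Let $U$ be uniform on $[0,1]$, and let $I$ and $I'$ be its labels in the two divisions.

Both labels have law $q$, so the matrix $\Pi_{d',d}=\mathbb P(I'=d'\mid I=d)$ fixes $q$. Therefore $\Pi w\in W_0$, and
$$(\Pi w)^\top x=\mathbb E\Big[\frac{w^I}{q^I}x^{I'}\Big]=\int_0^\infty\mathbb E\big[\mathbb 1\{U\le q(A_s)\}\,x^{I'}\big]\,ds=\int\varphi_u(x)\,\nu_w(du).$$
The last step holds because the law of $I'$ given $U\le u$ is the greedy maximizer in (2). ∎

Define
$$\Gamma=\rho\sup_{w\in W_0}\int\sqrt{\log S(u)}\,\nu_w(du).$$
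Call a level $k$ *active* if $k\ge2$ and $m_k<D$. For such a level, $S(u_k)=m_k$.

**Lemma B.2.** *Each active level $k$ can be assigned $\sqrt{m_k}$ subsets of $[D]$, called blocks, each of $q$-mass at least $u_k$, so that all blocks of all levels are disjoint.*

*Proof.* Order the dimensions so that $q^1\ge\dots\ge q^D$. Give level $k$ the dimensions $d\equiv2^k\pmod{2^{k+1}}$. These classes are disjoint.

The entries of $v_{u_k}$ are nonincreasing, are at most $1$, and sum to $m_k$. So the class of level $k$ has $v_{u_k}$-mass at least $(m_k-2^k)/2^{k+1}$. Cut it greedily into sets of $v_{u_k}$-mass in $[1,2)$, leaving a remainder of mass below $1$. The number of sets is at least
$$(m_k-2^k)/2^{k+2}-1/2\ge\sqrt{m_k}\qquad(k\ge2).$$
Each has $q$-mass at least $u_k$, because $v_{u_k}\le q/u_k$. ∎

If $m_k<S(u)\le m_{k+1}$ with $k\ge2$, then $k$ is active, $u<u_k$, and $\sqrt{\log S(u)}\le2^{k+1}$. Conditioning $q$ on a block of level $k$ then gives a feasible point in (2). Hence
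$$\varphi_u(x)\ge y\quad\text{whenever }x\text{ equals }y\text{ on some block of level }k.\tag{4}$$
For the remaining values of $u$, we have $S(u)\le m_2$ and $\sqrt{\log S(u)}\le4$.

The *block noise* is the Gaussian vector that has one independent standard normal variable for each block, shared by all coordinates of that block, and one for each dimension outside the blocks.

**Lemma B.3.** *We have $\omega(W)\le C(1+\Gamma)$ and $\Gamma\le C(1+\omega(W))$.*

*Proof.* Note that $\omega(W)=\rho\,\omega(W_0)$. Let $\xi$ have standard normal coordinates. Put $t_k=2\sqrt{\log m_k}$ and
$$Z=\sum_{k\ge0}\sum_dv_{u_k}^d[\xi^d-t_k]^+.$$
Since $\mathbb E[\xi^d-t_k]^+\le m_k^{-2}$, we have $\mathbb EZ\le\sum_k1/m_k\le1$. For each $u$, take $t=t_k$ in (2), with $k$ the least level such that $S(u)\le m_k$. This gives
$$\varphi_u(\xi)\le2+4\sqrt{\log S(u)}+Z.$$
The first inequality now follows from (3).

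For the second, let $\xi$ be the block noise. The maximum of $\sqrt{m_k}$ independent standard normal variables has mean at least $c2^k$. By (4), $\mathbb E\varphi_u(\xi)\ge c\sqrt{\log S(u)}$ whenever $S(u)>m_2$. For all $u$, we also have $\mathbb E\varphi_u(\xi)\ge\mathbb E\,q^\top\xi=0$. Integrating against each $\nu_w$ gives $\omega(W)\ge c(\Gamma-4)$. ∎

### B.2 Proof of Theorem 3.2

We need two lemmas. Put $\beta_k=C_12^k/\sqrt n$, where $C_1$ is a sufficiently large universal constant.

**Lemma B.4.** *A level-$k$ estimate $Y$ of $R=R_i^d$ uses at most $CnK/m_k^9$ fresh pulls. Moreover,*
$$\mathbb E(Y-R)^2\le\beta_k^2,\qquad\mathbb E\big[|Y-R|-\beta_k\big]^+\le\frac1{m_k^2\sqrt n},$$
*where the expectations include the initial $n$ pulls of each arm.*

*Proof.* We claim that for all $t>0$,
$$\mathbb P(|Y-R|>t)\le Cm_k^9e^{-cnt^2}.\tag{5}$$
If $K\le m_k^9$, no fresh pulls are used, and (5) is a union bound. Otherwise the shortlist has size $s$ with $K/m_k^9\le s\le2K/m_k^9$. The number of fresh pulls is at most $Csn\sum_{r\ge0}(3/4)^r$, as required. The error has three sources.

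*The shortlist.* Suppose the best arm has empirical mean at least $R-t$, but every shortlisted arm has mean below $R-2t$. Then $s$ arms are overestimated by more than $t$. The expected number of such arms is at most $Ke^{-nt^2/2}$. By Markov's inequality, the best shortlisted mean is below $R-2t$ with probability at most $(1+K/s)e^{-nt^2/2}$.

*The tournament.* Follow the path from the leaf of the best shortlisted arm to the root. Given the two contestants in round $r$, the mean along this path drops by more than $t_r$ with probability at most $\exp(-(3/2)^rnt_r^2/4)$. Take $t_r=(9/10)^rt/9$, so that $\sum_{r\ge1}t_r=t$. The total drop exceeds $t$ with probability at most
$$\min\Big\{1,\ \sum_{r\ge1}\exp(-1.2^r\,nt^2/324)\Big\}\le Ce^{-cnt^2}.$$

*The final average.* It differs from the winner's mean by more than $t$ with probability at most $2e^{-nt^2/2}$.

These three bounds give (5). Since $\log m_k=4^k\log2$, for large $C_1$ we obtain
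$$\mathbb P(\sqrt n\,|Y-R|>y)\le m_k^{-2}e^{-y}\qquad\text{for all }y\ge C_12^{k-1}.$$
Integration proves both moment bounds. ∎

**Lemma B.5.** *Let $(d_r,y_r,y'_r)$, $r\in[m]$, be i.i.d. For each $d$, let $u\mapsto f_u(d)\in[0,A]$ be nonincreasing. Put $g_r(u,t)=f_u(d_r)([y_r-t]^+-[y_r'-t]^+)$. Then*
$$\mathbb E\sup_{u,t}\Big|\frac1m\sum_rg_r(u,t)-\mathbb Eg_1(u,t)\Big|\le CA\sqrt{\frac{\log(m+1)}m\,\mathbb E(y_1-y_1')^2}.$$

*Proof.* By symmetrization, the left side is at most $\frac2m\mathbb E\sup_{u,t}|\sum_r\sigma_rg_r(u,t)|$, where the $\sigma_r$ are independent uniform signs. Condition on the sample.

Write $[y_r-t]^+-[y_r'-t]^+=(y_r-y_r')\theta_r(t)$, where $\theta_r$ is nonincreasing with values in $[0,1]$. Then
$$g_r(u,t)=A(y_r-y_r')\int_0^1\!\!\int_0^1\mathbb 1\{f_u(d_r)>As,\ \theta_r(t)>s'\}\,ds\,ds'.$$
Fix $(s,s')$. As $u$ varies, the sets $\{r:f_u(d_r)>As\}$ form a chain. So do the sets $\{r:\theta_r(t)>s'\}$ as $t$ varies. The vector of indicators therefore takes at most $(m+1)^2$ values.

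Move the supremum inside the integral and apply the maximal inequality for finitely many sub-Gaussian variables. The expectation over the signs is at most
$$A\Big(2\log\big(2(m+1)^2\big)\sum_r(y_r-y_r')^2\Big)^{1/2}.$$
Jensen's inequality completes the proof. ∎

We now prove the theorem.

*Number of pulls.* By Lemma B.4, each group receives at most $nK+\sum_l2m_l^8\cdot CnK/m_l^9\le CnK$ pulls.

*Correctness.* Consider the run for $W_0$. Fix a pair $(i,i')$, and put
$$x=R_i-R_{i'},\qquad F(u,t)=\sum_dv_u^d[x^d-t]^+.$$
Let $\mathcal H$ denote the data of Step 2. Let $X_k^d$ denote the difference of level-$k$ estimates of $R_i^d$ and $R_{i'}^d$. At levels with $m_k^9\ge K$, it equals $\hat R_i^d-\hat R_{i'}^d$. So for $k\ge k_0$, the conditional mean of $\hat F_k$ telescopes:
$$\mathbb E[\hat F_k(u,t)\mid\mathcal H]=F_k(u,t):=\sum_dv_u^d\,\mathbb E\big[[X_k^d-t]^+\mid\mathcal H\big].$$

We first bound the fluctuation $\zeta_k=\sup_{u\ge u_k,\,t}|\hat F_k(u,t)-F_k(u,t)|$. For $u\ge u_k$, we have $v_u^d/p^d\le2^{k+1}m_k\le m_k^2$. Given $\mathcal H$, the triples $(d_{l,r},X_{l,r},X'_{l,r})$ are i.i.d. in $r$. Lemma B.4 gives $\mathbb E(X_{l,r}-X'_{l,r})^2\le C\beta_l^2$. Apply Lemma B.5 conditionally on $\mathcal H$, and then Jensen's inequality:
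$$\mathbb E\zeta_k\le\sum_{l\ge k}Cm_k^2\,\beta_l\,\frac{2^l}{m_l^4}\le\frac C{m_k\sqrt n}.$$

We next compare $F_k$ with $F$. Put
$$\zeta_k'=\sum_dv_{u_k}^d\,\mathbb E\Big[\big[|X_k^d-x^d|-2\beta_k\big]^+\Bigm|\mathcal H\Big].$$
Lemma B.4 gives $\mathbb E\zeta'_k\le2/(m_k\sqrt n)$. Since $[\cdot]^+$ is nondecreasing and subadditive, for all $u\ge u_k$ and all $t$,
$$F(u,t+2\beta_k)-\zeta_k'\le F_k(u,t)\le F(u,t-2\beta_k)+\zeta_k'.$$

By Markov's inequality, $\sum_{k\ge k_0}(\zeta_k+\zeta_k')\le1/\sqrt n$ except with probability $C/m_{k_0}$. For large $C_0$, this probability is at most $\delta/(2N^2)$. When the inequality holds, (2) gives, simultaneously for all $u$,
$$|\hat\varphi_u-\varphi_u(x)|\le2\beta_{k(u)}+\frac1{\sqrt n}\le\frac C{\sqrt n}\Big(\sqrt{\log S(u)}+\sqrt{\log(N/\delta)}\Big).$$
The last step uses that either $k(u)=k_0$ or $S(u)>m_{k(u)-1}$.

The same bound applies to the run for the single point, where only $u=1$ occurs and $S(1)=1$. Integrate against $\nu_w$, use (3), and take a union bound over both runs and all pairs. With probability at least $1-\delta$, every value $h_W(R_i-R_{i'})$ is estimated within
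$$C\big(\Gamma+\sqrt{\log(N/\delta)}\big)/\sqrt n.$$
By Lemma B.3, this is at most $\epsilon/2$ for large $C_0'$. The output then lies between $\mathcal G_0^*$ and $\mathcal G_\epsilon^*$. ∎

### B.3 Proof of Theorem 3.3

Fix a PAC algorithm. We may assume that $\mathbb E\tau<\infty$ in every environment. Let $\tau_{i,j}$ and $\tau_i$ count the pulls of arm $(i,j)$ and of group $i$.

We use Lemma 1 of [KCG16]. For environments with arm distributions $P_{i,j}$ and $P'_{i,j}$, and any event $E$ determined at time $\tau$,
$$\sum_{i,j}\mathbb E[\tau_{i,j}]\,\mathrm{KL}(P_{i,j},P'_{i,j})\ge\mathrm{kl}\big(\mathbb P(E),\mathbb P'(E)\big),\tag{6}$$
where $\mathrm{kl}$ is the binary relative entropy.

In the *base environment*, all means of group $1$ equal $2\epsilon$, and all other means are $0$.

**Part (a).** Let all coordinates of a reward share one standard normal noise variable, as in [SBK25]. For $Z\subseteq\{2,\dots,N\}$, modify the base environment as follows: in each group $i\in Z$, raise all means of one uniformly random arm to $2\epsilon$. Write $\mathbb P_Z$ for the resulting law. The only valid output is $Z\cup\{1\}$.

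For $i\notin Z$ with $i\ge2$, let $\pi(Z,i)$ be the probability of the output $Z\cup\{1\}$ under $\mathbb P_{Z\cup\{i\}}$. Average (6) over the raised arms and use the convexity of $\mathrm{kl}$:
$$\frac{2\epsilon^2}K\,\mathbb E_Z[\tau_i]\ge(1-\delta)\log\frac1{\pi(Z,i)}-\log2.$$

For each fixed $Z'$, we have $\sum_{i\in Z'}\pi(Z'\setminus\{i\},i)\le\delta$, since the terms are probabilities of distinct wrong outputs. There are $2^{N-1}$ sets $Z'$ and $(N-1)2^{N-2}$ pairs $(Z,i)$. So the average of $\pi$ over the pairs is at most $2\delta/(N-1)$. Summing over the pairs and applying Jensen's inequality gives
$$\max_Z\mathbb E_Z[\tau]\ge\frac{(N-1)K}{4\epsilon^2}\Big(0.9\log\frac{N-1}{2\delta}-\log2\Big)\ge c\,\frac{NK}{\epsilon^2}\log\frac N\delta.$$

**Part (b).** By part (a) and Lemma B.3, it suffices to prove $T(W)\ge cNK\Gamma^2/\epsilon^2$ when $\Gamma\ge8$. Give every arm of the base environment the block noise, and call the resulting law $\mathbb P_0$.

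Fix an arm $(i,j)$ with $i\ge2$. For each active level $k$, choose one of its blocks $A_k$ uniformly and independently. Put
$$s=\sum_k2^k\,\mathbb 1_{A_k},\qquad\lambda=8\epsilon/\Gamma.$$
Let $\mathbb Q$ be the mixture obtained by changing $\mu_{i,j}$ to $\lambda s$. These means lie in $[0,1]$, because $\lambda\le\epsilon$ and $4^k<\log_2D$ at active levels.

By (4) and $s\ge0$, we have $\varphi_u(s)\ge\frac12\sqrt{\log S(u)}-2$ for all $u$. Hence
$$h_W(s)\ge\Gamma/2-2\ge\Gamma/4,$$
so $h_W(\lambda s)\ge2\epsilon$. Group $i$ must therefore be returned under $\mathbb Q$. Under $\mathbb P_0$ it must be omitted.

Let $n=\lfloor1/(16\lambda^2)\rfloor$, and consider the first $n$ rewards of arm $(i,j)$. Their likelihood ratio $d\mathbb Q/d\mathbb P_0$ is a product of independent factors, one for each active level. Its second moment under $\mathbb P_0$ is
$$\prod_k\Big(1+\frac{e^{n\lambda^24^k}-1}{\sqrt{m_k}}\Big)\le\exp\Big(\sum_{k\ge2}e^{4^k/16}\,2^{-4^k/2}\Big)<1.02.$$
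So the two laws of these $n$ rewards are within $0.1$ in total variation.

Let $E$ be the event that $\tau_{i,j}\le n$ and group $i$ is omitted. It depends on arm $(i,j)$ only through these rewards. Thus
$$\mathbb P_0(E)\le\mathbb Q(E)+0.1\le\delta+0.1.$$
It follows that $\mathbb P_0(\tau_{i,j}>n)\ge0.9-2\delta\ge0.7$, and so $\mathbb E_0\tau_{i,j}\ge0.7\,\Gamma^2/(1024\epsilon^2)$. Summing over the $(N-1)K$ arms completes the proof. ∎

### B.4 Proof of Corollary 3.4 and Table 1

We use the standard facts that $\mathbb E\|\xi\|_\infty\le\sqrt{2\log(2D)}$ for standard normal coordinates, and that $\mathbb E\max_d\xi^d\ge c\sqrt{\log D}$ when they are independent.

**Table 1.** The first two rows are immediate.

For the $\ell_1$ ball, $h_W(\xi)\le q^\top\xi+2r\|\xi\|_\infty$. Conversely, $W$ contains $(1-r)q+re_d$ for each unit vector $e_d$.

For intervals, put $v^d=\min\{(b^d-a^d)/\rho,1\}$ and $V=\sum_dv^d$. Then $W=a+\rho W_0$, where $W_0=\{z:z\le v\}$ is centered at $v/V$ and $h_{W_0}=\varphi_{1/V}$. Taking $t=\sqrt{2\log V}$ in (2) gives $\omega(W_0)\le\sqrt{2\log V}+1$. Conversely, $[D]$ contains at least $(V-1)/2$ disjoint sets of $v$-mass at least $1$. One independent normal variable for each set gives $\omega(W_0)\ge c\sqrt{\log V}-C$.

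For the KL ball, the variational formula for relative entropy gives
$$\lambda h_W(\xi)\le r+\log\Big(\frac1D\sum_de^{\lambda\xi^d}\Big)\qquad\text{for all }\lambda>0.$$
Hence $\omega(W)\le\sqrt{2r}$, and also $\omega(W)\le\sqrt{2\log(2D)}$. Conversely, the ball contains the interval set $\{w:w\le e^r/D\}$.

**Corollary 3.4.** The GPSI rate follows from Theorems 3.2 and 3.3 applied to the simplex.

For LBGI, discard dimensions of weight zero and run a knockout tournament among the groups. Decide each match of round $r\ge1$ by Algorithm 1 with two groups, $W=\{w\}$, accuracy $(3/4)^r\epsilon/3$ and error probability $2^{-r}\delta$. Any returned group advances, or an arbitrary one if none is returned. With probability at least $1-\delta$, the value drops by at most $\epsilon$ in total along the path from the best group to the root. The cost is at most
$$C\,\frac{NK}{\epsilon^2}\sum_{r\ge1}(8/9)^r\big(r+\log(1/\delta)\big)\le C\,\frac{NK}{\epsilon^2}\log\frac1\delta.$$

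For the lower bound, use the base environment with one shared noise variable. Group $1$ is its only valid answer. Raising the means of an arm $(i,j)$ with $i\ge2$ to $4\epsilon$ makes group $i$ the only valid answer. By (6), $\mathbb E\tau_{i,j}\ge c\epsilon^{-2}\log(1/\delta)$ for each such arm. ∎

## C Proofs of Section 4

Write $\kappa=\min\{K,D\}$.

### C.1 Proof of Theorem 4.1

**Part (a).** Let $k$ be the least level with $m_k\ge N\kappa/\delta$. Pull every arm $n$ times, and compute a level-$k$ estimate $Y_i^d$ for every $i$ and $d$. If $K\le m_k^9$, this needs no fresh pulls. Otherwise $D=\kappa\le m_k$, and Lemma B.4 bounds the number of fresh pulls by $CNKn$.

For every $w\in B$,
$$|w^\top(Y_i-R_i)|\le\beta_k+\frac3{2D}\sum_d\big[|Y_i^d-R_i^d|-\beta_k\big]^+.$$
By Lemma B.4 and Markov's inequality, the last term exceeds $1/\sqrt n$ with probability at most $1.5/m_k^2\le\delta/N$. For $n=\lceil C\epsilon^{-2}\log(N\kappa/\delta)\rceil$, all these errors are thus at most $\epsilon/4$ with probability at least $1-\delta$. On that event, the output $\{i:h_W(Y_i-Y_{i'})\ge-\epsilon/2\text{ for all }i'\}$ is correct.

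**Part (b).** Let $\beta(r)=\sqrt{2\log(4NKDr^2/\delta)/r}$. In round $r$, pull once each arm of an active group that is active in some dimension. Let $\hat R_i^d$ be the largest empirical mean among the arms of group $i$ active in dimension $d$. Then apply two rules:

- Deactivate arm $(i,j)$ in dimension $d$ if $\hat\mu_{i,j}^d<\hat R_i^d-2\beta(r)$.
- Deactivate group $i$ if $h_W(\hat R_i-\hat R_{i'})<-2\beta(r)$ for some active group $i'$.

Stop when exactly one group remains.

With probability at least $1-\delta$, every empirical mean of $r$ samples is within $\beta(r)$ of its expectation, for all $r$. On this event, no best arm of a dimension is deactivated in that dimension. Hence $\|\hat R_i-R_i\|_\infty\le\beta(r)$ for all active groups. A deactivated group is then best for no $w\in W$, which proves correctness.

In a separated environment, put $\gamma_i=\min_{w\in W}\Delta_i(w)$ and $g_{i,j}=\min_d(R_i^d-\mu_{i,j}^d)$. On the same event, arm $(i,j)$ is not pulled after the first round with $4\beta(r)<y$, where $y=\max\{\gamma_i,g_{i,j}\}$. It is therefore pulled at most $Cy^{-2}\log(NKD/(\delta y))$ times. All weights are at least $1/(2D)$, so
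$$\Delta_{i,j}\le g_{i,j}+2D\gamma_i\le3Dy.$$
This gives (1). ∎

### C.2 Proof of Theorem 4.2

**The polytope.** The binary entropy of $1/32$ is below $1/4$ bit. By the Gilbert–Varshamov bound, for large $D$ there is a binary linear code of length $D$, dimension at least $3D/4$, and minimum distance at least $D/32$. Let $\mathcal A$ be the family of supports of its words. Define the dual code
$$\mathcal C=\Big\{z\in\{\pm1\}^D:\ \prod_{d\in A}z^d=1\text{ for all }A\in\mathcal A\Big\},$$
which has at most $2^{D/4}$ elements. Write $\bar z$ for the average of the entries of $z$, and let
$$w_z=\frac1D\Big(1+\frac{z-\bar z}4\Big),\qquad W_D=\operatorname{conv}\{w_z:z\in\mathcal C\}.$$
Each $w_z$ lies in $B$.

Call $x\in\{\pm1\}^D$ *balanced* if $|\bar x|\le0.01$. Call it *typical* if it is balanced and $z^\top x\le3D/4$ for all $z\in\mathcal C$.

**Lemma C.1.** *If $x$ is typical, then $h_{W_D}(x)\le0.2$. If $x\in\mathcal C$ is balanced, then $w_x^\top x>0.23$. For large $D$, a uniform element of $\{\pm1\}^D$ is typical with probability at least $0.99$, and a uniform element of $\mathcal C$ is balanced with probability at least $0.99$.*

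*Proof.* The first two claims follow from $w_z^\top x=\bar x+(z^\top x/D-\bar z\bar x)/4$.

For large $D$, the family $\mathcal A$ has no set of size one or two. So under both distributions, the coordinates are uniform and pairwise independent. Chebyshev's inequality gives $\mathbb P(|\bar x|>0.01)\le10^4/D$. On the full cube, Hoeffding's inequality gives
$$\mathbb P\Big(\max_{z\in\mathcal C}z^\top x>3D/4\Big)\le2^{D/4}e^{-9D/32}.$$
Both bounds tend to zero. ∎

**The environments.** All noise coordinates are independent and standard normal. Each group $i\ge2$ has a sign vector $x_i\in\{\pm1\}^D$. We use one family of environments for each part of the theorem.

- *Family (a).* Let $\eta=100\epsilon$. All means of group $1$ equal $1.22\eta$. For each $i\ge2$ and each $d$ with $x_i^d=1$, one arm of group $i$ has mean $2\eta$ in dimension $d$. These arms are chosen uniformly and independently. All other means are $0$.

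- *Family (b).* Let $\eta=1/D$ and $N=K=D$. All means of arm $(1,1)$ equal $1/2+0.22\eta$. For $i\ge2$, arm $(i,d)$ has mean $1/2+\eta x_i^d$ in dimension $d$. All other means are $0$.

In both families, $R_i-R_1=\eta(x_i-0.22)$.

Call an environment *null* if all $x_i$ are typical. By Lemma C.1, group $1$ then beats every other group by at least $0.02\eta$ for all $w\in W_D$. Call it *planted* if one $x_i$ is a balanced element of $\mathcal C$ and the others are typical. Group $i$ is then the unique best under $w_{x_i}$.

The next lemma shows that telling these cases apart requires information about a constant fraction of the signs.

**Lemma C.2.** *Fix one of the two families. Suppose an algorithm and a number $L$ satisfy the following.*

1. *In every null environment, the algorithm returns group $1$ alone within $L$ pulls with probability at least $1/2$.*
2. *In every planted environment, it stops and returns group $1$ alone with probability at most $1/10$.*

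*Then there is a procedure that makes at most $t=20L/(N-1)$ pulls from a single group with a uniformly random sign vector $x$, and whose posterior means $b^d=\mathbb E[x^d\mid\text{transcript}]$ satisfy*
$$\sum_d\mathbb E|b^d|\ge D/4000.\tag{7}$$

*Proof.* Draw all $x_i$ independently and uniformly among the typical vectors, and run the algorithm for at most $L$ pulls. Some group $i\ge2$ receives at most $L/(N-1)$ pulls in expectation. Let $E$ be the event that group $1$ alone is returned in this run, with at most $t$ pulls from group $i$. By Markov's inequality, $E$ has probability at least $0.45$.

The procedure performs this run, simulates all other groups internally, and aborts before exceeding $t$ pulls from group $i$. Its transcript includes its internal randomness. Let $\mathbb P$ and $\mathbb Q$ be the laws of the transcript when $x=x_i$ is uniform on the cube and on $\mathcal C$, respectively. By Lemma C.1,
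$$\mathbb P(E)\ge0.44,\qquad\mathbb Q(E)\le0.11.$$

The uniform law on $\mathcal C$ has density $\sum_{A\in\mathcal A}\prod_{d\in A}x^d$ with respect to the uniform law on the cube. Under $\mathbb P$, both the prior and the likelihood of any transcript factor over the dimensions. So the signs are independent given the transcript, and
$$\frac{d\mathbb Q}{d\mathbb P}=\sum_{A\in\mathcal A}\prod_{d\in A}b^d.$$

The empty set contributes $1$. Every other $A\in\mathcal A$ has size $s\ge D/32$. If $\sum_d|b^d|\le D/400$, the sets of size $s$ together contribute, in absolute value, at most
$$\frac{(D/400)^s}{s!}\le\Big(\frac{eD}{400s}\Big)^s\le4^{-s}.$$
In that case $d\mathbb Q/d\mathbb P\ge2/3$.

If (7) failed, then $\sum_d|b^d|\le D/400$ would hold with $\mathbb P$-probability at least $0.9$. This would give $\mathbb Q(E)\ge\frac23(0.44-0.1)>0.11$, a contradiction. ∎

It remains to bound the left side of (7) from above. Let $\mathbb P_\pm^d$ be the law of the transcript given $x^d=\pm1$. Since $x^d$ is uniform,
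$$\mathbb E|b^d|=\mathrm{TV}(\mathbb P_+^d,\mathbb P_-^d).\tag{8}$$

**Part (a).** By Theorem 3.3(a), it suffices to prove $T(W_D)\ge cNK\epsilon^{-2}\log\kappa$ for $\kappa$ above a universal constant. Take a PAC algorithm, and let $L$ be three times its worst-case expected number of pulls. The output $\{1\}$ is the only valid one in a null environment, because $0.02\eta>\epsilon$. It is invalid in a planted environment. So Lemma C.2 applies.

Put $n=\lfloor\log\kappa/(8\eta^2)\rfloor$, which is at least $1$. After the procedure ends, pull each arm of the group further until it has at least $n$ pulls. By Jensen's inequality, this preserves (7). Let $H$ be the set of arms with more than $n$ pulls, so that $|H|\le t/n$.

Let $Z_j^d$ be the sum of the first $n$ noise variables of arm $j$ in dimension $d$, and put
$$\Lambda_j^d=\exp(2\eta Z_j^d-2n\eta^2).$$
These $KD$ variables are independent, with mean $1$ and variance at most $e^{4n\eta^2}\le\sqrt\kappa$.

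When $x^d=-1$, the observations in dimension $d$ are pure noise. The ratio $d\mathbb P^d_+/d\mathbb P^d_-$ is an average of $K$ nonnegative terms, one for each position of the raised arm. For $j\notin H$, the $j$-th term is $\Lambda_j^d$. Hence, on the event $x^d=-1$,
$$\Big[1-\frac{d\mathbb P^d_+}{d\mathbb P^d_-}\Big]^+\le\Big|1-\frac1K\sum_j\Lambda_j^d\Big|+\frac1K\sum_{j\in H}\Lambda_j^d.$$
The conditional expectation of the left side is the distance in (8). The right side is nonnegative, so its conditional expectation is at most twice its unconditional one. The first term on the right has expectation at most $\kappa^{1/4}/\sqrt K\le\kappa^{-1/4}$.

The set $H$ is chosen adaptively, but it is the same for all dimensions. Therefore
$$\sum_d\sum_{j\in H}\Lambda_j^d\le D|H|+\sum_{j=1}^K\Big|\sum_d(\Lambda_j^d-1)\Big|.$$
The last sum has expectation at most $K\kappa^{1/4}\sqrt D\le KD\kappa^{-1/4}$. Combining these bounds with (7) gives
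$$\frac1{4000}\le\frac1D\sum_d\mathbb E|b^d|\le\frac{2t}{Kn}+4\kappa^{-1/4}.$$
For large $\kappa$, this forces $t\ge cKn$. Hence $L\ge cNK\epsilon^{-2}\log\kappa$.

**Part (b).** Here $x^d$ affects only arm $d$ of the group. Let $t_d$ be the number of times a procedure pulls this arm. Conditioning on the other signs and applying the chain rule gives
$$\mathrm{KL}(\mathbb P_-^d,\mathbb P_+^d)\le2\eta^2\,\mathbb E[t_d\mid x^d=-1]\le4\eta^2\,\mathbb Et_d.$$
By (8), Pinsker's inequality and the Cauchy–Schwarz inequality, every procedure with at most $t$ pulls satisfies
$$\sum_d\mathbb E|b^d|\le\eta\sqrt{2Dt}=\sqrt{2t/D}.$$
This contradicts (7) when $L=c_0D^4$, for a small universal constant $c_0$.

A $\delta$-correct algorithm satisfies condition 2 of Lemma C.2, so it violates condition 1 in some null environment. That environment is separated, and the algorithm returns a wrong group there with probability at most $1/10$. Hence $\mathbb P(\tau>c_0D^4)\ge2/5$ in it.

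Finally, we bound the gaps of this environment. All group gaps are at least $0.02\eta=1/(50D)$. Thus $\Delta_{1,1}\ge1/(50D)$, and $\Delta_{1,j}\ge1/2$ for $j>1$.

For $i\ge2$, adding $\alpha\le1/4$ to $\mu_{i,j}$ changes $R_i$ only in dimension $j$. This raises the value of the group by at most $3\alpha/(2D)$, so $\Delta_{i,j}\ge1/75$.

Therefore $\sum_{i,j}\Delta_{i,j}^{-2}\le CD^2$, and $c_0D^4\ge cD^2\sum_{i,j}\Delta_{i,j}^{-2}$. ∎
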